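# The Logarithmic Price of Low-Rank and Group-Sparse Regularization with Few Samples per Task

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task learning (RMTL) fits many regression tasks by the sum of a trace-norm penalized matrix and a group-norm penalized matrix. We determine its worst-case prediction risk when each task has its own Gaussian design and fewer samples than features. Consider $m$ tasks with $n$ samples and $d$ features, where $m\le d/2$ and $C\log m\le n\le d/16$. Let $c$ tasks be arbitrary, and let the others span $r$ dimensions and have signal-to-noise ratio at most $B$. If $\min\{r\log^2B,\,n^2\}\le d/\log d$, the best worst-case risk that RMTL can reach is of order $\min\{mn,\ rd\log B+cn\}$ at unit noise variance. The minimax risk is of order $\min\{mn,\ rd+cn\}$. The extra logarithm needs no outliers, and it also affects plain trace norm regularization. For $B\le e^d$, tuning on the data can save at most a factor of order $\log\log B$. The lower bounds rest on an exact formula for the law of the shared direction given the optimal solution.

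**Keywords:** Multi-task learning, trace norm, group sparsity, oracle inequality, lower bound

## 1. INTRODUCTION

Multi-task learning is most useful when no task has enough data to be learned alone. A common model places the weight vectors of related tasks in one low-dimensional subspace. To allow for tasks that do not fit, Chen, Zhou and Ye [7] proposed RMTL, which adds a column-sparse matrix to the low-rank one and penalizes each by a norm. Every task has its own design in their formulation, and they regard $m\ll d$ as the usual case.

The analysis in [7] gives an oracle inequality whose remainder does not involve the size of the weight vectors. It relies on a restricted eigenvalue condition, Assumption 4.1 of [7]. As printed, that condition fails whenever there is an outlier: taking $\Gamma_S=-\Gamma_L$, supported on one outlier column, gives $\kappa_2=0$. This leaves open which remainder RMTL actually attains, even for the most favorable random designs.

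Related work treats other estimators or other regimes. In [20], a fully observed matrix is decomposed under incoherence. In [1, 11], the size of the low-rank part is constrained, and the error bounds grow with the square of that size. In [6], trace norm regularization is analyzed with few samples per task, for tasks of bounded norm and without outliers. In [18, 9, 16], a shared representation is learned by spectral or non-convex methods under task diversity conditions. In [17], many regularizers are shown to be suboptimal in a Gaussian mean model, where contaminated tasks bias the estimates of clean ones.

In this paper, we find the remainder for independent Gaussian designs.

- For $C\log m\le n\le d/2$, RMTL satisfies an oracle inequality with remainder $O(r(m+d)\log B+cn)$. No incoherence or task diversity is needed, and the tuning does not use $r$, $c$ or $B$ (Theorem 3.1).
- Suppose also that $m\le d/2$ and $n\le d/16$. For $B\le e^d$, every tuning rule has worst-case error $\Omega(\min\{mn,\ rd\log B/\log\log B\})$ on outlier-free problems (Theorem 4.1 and Proposition 2.1).
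- In the same range of $m$ and $n$, if $\min\{r\log^2B,n^2\}\le d/\log d$, no choice of the two parameters improves on the upper bound by more than a constant factor (Theorem 4.2).

To our knowledge, these are the first matching bounds for RMTL with $n<d$. The hard instances consist of proportional tasks whose sizes decrease geometrically. Informally, the penalty then treats the tasks one scale at a time. As in the randomized Kaczmarz method [15], each digit of the shared direction costs about $d$ fresh observations, and those observations are not denoised.

**Notation** The $i$-th column of a matrix $G$ is $g_i$. We write $\|\cdot\|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, while $\|G\|_{1,2}=\sum_i\|g_i\|$ and $\|G\|_{\infty,2}=\max_i\|g_i\|$. The letter $C$ denotes sufficiently large absolute constants that may change from line to line. We use Gaussian concentration, the standard bounds on extreme singular values of Gaussian matrices, and volumetric nets as in [19].

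## 2. ROBUST MTL WITH GAUSSIAN DESIGNS

Task $i$ has a design $X_i\in\mathbb R^{d\times n}$. All design entries are independent $\mathcal N(0,1/n)$ variables. Define

$$\mathcal X(W)=[X_1^Tw_1,\dots,X_m^Tw_m],\qquad \mathcal X^*(\Theta)=[X_1\theta_1,\dots,X_m\theta_m].$$

We observe $Y=F+\delta\in\mathbb R^{n\times m}$, where $\delta$ has independent $\mathcal N(0,1)$ entries. Other noise levels follow by scaling. For $\alpha,\beta>0$, RMTL solves

$$\min_{L,S}\ \tfrac12\|Y-\mathcal X(L+S)\|_F^2+\alpha\|L\|_*+\beta\|S\|_{1,2}.\tag{1}$$

Plain trace norm regularization is the case $\beta\ge\alpha$. For a minimizer, put $\widehat W=L+S$ and $\widehat F=\mathcal X(\widehat W)$. The risk, given the designs, is

$$\mathcal R_{\alpha,\beta}(F)=\mathbb E_\delta\|\widehat F-F\|_F^2 .$$

This is the expectation of the error studied in [7], multiplied by $mn$.

Let $\mathcal W(r,c,B)$ consist of the $d\times m$ matrices whose columns, with at most $c$ exceptions, lie in a common subspace of dimension at most $r$ and have norm at most $B\sqrt n$. We call the exceptions *outliers* and the other tasks *related*. For fixed $w$ we have $\|X_i^Tw\|\approx\|w\|$, while $\|\delta_i\|\approx\sqrt n$, so $B$ is a signal-to-noise ratio. Throughout, $m\ge2$, $1\le r\le m$, $0\le c\le m$ and $B\ge16$.

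Let $\Pi$ be the Euclidean projection onto

$$\mathcal K=\{\Theta:\ \|\mathcal X^*(\Theta)\|_2\le\alpha,\ \|\mathcal X^*(\Theta)\|_{\infty,2}\le\beta\}.$$

Both $\Pi$ and $I-\Pi$ are 1-Lipschitz.

**LEMMA 2.1.** *For any minimizer of Eq. (1), the residual $\Theta=Y-\widehat F$ equals $\Pi(Y)$. With $G=\mathcal X^*(\Theta)$, there are $D\succeq0$ and $t_i\ge0$ such that*

$$L=DG,\qquad GG^TD=\alpha^2D,\qquad s_i=t_ig_i,\qquad t_i(\beta-\|g_i\|)=0 .$$

*Moreover $\alpha\|L\|_*=\alpha^2\operatorname{tr}D=\sum_i\kappa_i$, where $\kappa_i=g_i^TDg_i$.*

PROOF. Optimality means $G\in\alpha\,\partial\|L\|_*\cap\beta\,\partial\|S\|_{1,2}$. Hence $\Theta$ maximizes $\langle\cdot,\widehat F\rangle$ over $\mathcal K$, which says that $\Theta=\Pi(Y)$. If $L=U\Sigma V^T$ is the reduced SVD, then $G=\alpha UV^T+G'$ with $U^TG'=0$ and $G'V=0$. Take $D=U\Sigma U^T/\alpha$ and $t_i=\|s_i\|/\beta$. □

In particular, every $\hat w_i$ lies in the column space of $G$. The next two statements are proved in the Appendix.

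**LEMMA 2.2.** *Let $C\log m\le n\le d/2$. With probability at least $1-e^{-n/C}$, the designs have the following properties.*

*(a) All singular values of every $X_i$ lie in $[\frac15\sqrt{d/n},\,2\sqrt{d/n}]$.*

*(b) For all $1\le k\le n/16$, all $V\in\mathbb R^{d\times k}$ with $\|V\|_2\le1$, and all sets $I$ of tasks, $\sum_{i\in I}\|X_i^TV\|_2^2\le48(|I|+kd/n)$.*

*(c) If such a $V$ has orthonormal columns, the singular values of $X_i^TV$ lie in $[\frac14,2]$ for all but $Ckd/n$ tasks.*

*(d) If $\alpha\ge20\sqrt{m+d}$ and $\beta\ge20\sqrt d$, then $2\delta\in\mathcal K$ and $\|\delta\|_{\infty,2}\le3\sqrt n$ with probability at least $1-e^{-n/2}$ over $\delta$.*

*Property (a) alone holds with probability at least $1-2me^{-d/250}$ for every $n\le d/2$.*

**PROPOSITION 2.1.** *Let $m\le d/2$ and $C\log m\le n\le d/16$. With probability at least $1-e^{-n/C}$ over the designs, the minimax risk for estimating $F\in\mathcal X(\mathcal W(r,c,B))$ is of order $\min\{mn,\ rd+cn\}$.*

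## 3. PERFORMANCE BOUND

We first reduce the risk to properties of the noise-free problem.

**LEMMA 3.1.** *Assume the conclusion of Lemma 2.2(d). For any $W$, let $\Theta_0=\Pi(\mathcal X(W))$ and $G_0=\mathcal X^*(\Theta_0)$. Suppose that $G_0$ has $k$ singular values above $\alpha/2$ and $k'$ columns of norm above $\beta/2$. Then for every $F$,*

$$\mathcal R_{\alpha,\beta}(F)^{1/2}\le\|\mathcal X(W)-F\|_F+\|\Theta_0\|_F+\min\{mn,\ k(m+d)+k'n+3m\}^{1/2}.$$

PROOF. Since $\widehat F-F=\delta-\Pi(F+\delta)$ and $\Pi$ is 1-Lipschitz, we may assume $F=\mathcal X(W)$. Let $F_0=F-\Theta_0$, and let $U,V$ hold the $k$ leading singular vectors of $G_0$. Let $\mathcal T$ be the space of matrices $\Gamma$ that vanish on the $k'$ large columns and satisfy $U^T\mathcal X^*(\Gamma)=0$ and $\mathcal X^*(\Gamma)V=0$. Its codimension is at most $k(m+d)+k'n$.

If $\Gamma\in\mathcal T\cap\frac12\mathcal K$, then $\Theta_0+\Gamma\in\mathcal K$. Also $\langle\Gamma,F_0\rangle=0$ by Lemma 2.1. So $\Theta_0+\Gamma$ maximizes $\langle\cdot,F_0\rangle$ over $\mathcal K$, and the fit to the data $F+\Gamma$ is $F_0$. Therefore

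$$\|\widehat F-F\|_F\le\|\delta-\Gamma\|_F+\|\Theta_0\|_F .$$

Take $\Gamma$ to be the projection of $\delta$ on $\mathcal T$ if it lies in $\frac12\mathcal K$, and $\Gamma=0$ otherwise. Adding an independent vector to a centered Gaussian cannot increase the probability of a symmetric convex set [2]. Hence the second case has probability at most $e^{-n/2}$. By the Cauchy–Schwarz inequality it contributes at most $2mne^{-n/4}\le3m$ to $\mathbb E\|\delta-\Gamma\|_F^2$. Finally, $\|\delta-\Gamma\|_F\le\|\delta\|_F$ in both cases. □

The optimality conditions of the related tasks form an approximate Sylvester equation with a right side of rank $r$. The grouping by scale in the next proof adapts the known singular value decay for exact equations of this kind [5].

**THEOREM 3.1.** *There is an absolute constant $C_0$ with the following property. Let $C\log m\le n\le d/2$, $\alpha=C_0\sqrt{m+d}$ and $\beta=20\sqrt d$. On the event of Lemma 2.2, for all $F,r,c,B$,*

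$$\mathcal R_{\alpha,\beta}(F)^{1/2}\le\inf_{W\in\mathcal W(r,c,B)}\|\mathcal X(W)-F\|_F+C\min\{mn,\ r(m+d)\log B+cn\}^{1/2}.$$

PROOF. Fix $W\in\mathcal W(r,c,B)$ and apply Lemma 2.1 to $Y=\mathcal X(W)$. By Lemma 2.2(a), $\|\theta_i\|\le100\sqrt n$ for all $i$.

Let $k$ be an integer with $r\le k\le n/32$, and suppose for now that $\sigma_k(G)<\alpha$. Let $V$ be an orthonormal basis for the span of the related $w_i$ and $k$ leading eigenvectors of $GG^T$. It has at most $2k$ columns, and its span contains the range of $D$. Call a task *good* if it is related and $X_i^TV$ has singular values in $[\frac14,2]$. At most $c+Ckd/n$ tasks are not good. With $v_i=V^Tg_i$, Lemma 2.2(b) gives

$$\sum_{i\text{ not good}}\big(\|v_i\|^2+\|\theta_i\|^2\big)\le C(cn+kd).\tag{2}$$

For a good task, $\theta_i=(I+t_iX_i^TX_i)^{-1}X_i^T(w_i-Dg_i)$, and $w_i-Dg_i$ lies in the span of $V$. Hence

$$(V^TDV+N_i)\,v_i=V^Tw_i,\qquad N_i^{-1}=V^TX_i(I+t_iX_i^TX_i)^{-1}X_i^TV.\tag{3}$$

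Put $\tau_i=1+t_id/n$. The eigenvalues of $I+t_iX_i^TX_i$ lie in $[\tau_i/25,4\tau_i]$, so those of $N_i$ lie in $[\tau_i/100,64\tau_i]$. Since $w_i-Dg_i=VN_iv_i$, we get $\|\theta_i\|\le C\|v_i\|$.

If $t_i>0$, then $\|g_i\|=\beta$, and so $\|v_i\|\ge\sqrt n/C$. Eq. (3) gives $\tau_i\|v_i\|\le100\|w_i\|$. Thus $1\le\tau_i\le CB$ for every good task.

Divide the good tasks into $O(\log B)$ classes of the form $\tau\le\tau_i<2\tau$. Within a class, Eq. (3) reads

$$v_i=(V^TDV+128\tau I)^{-1}\big(V^Tw_i+(128\tau I-N_i)v_i\big).$$

The first terms form a matrix of rank at most $r$. The second term has norm at most $(1-1/12800)\|v_i\|$. The matrix $[v_i]$ has operator norm at most $\alpha$, so

$$\sum\|v_i\|^2\le r\alpha^2+(1-1/12800)^2\sum\|v_i\|^2 .$$

Each class therefore contributes at most $Cr\alpha^2$. Together with Eq. (2),

$$k\,\sigma_k(G)^2+\|\Theta\|_F^2\le C'\big(r\alpha^2\log B+cn+kd\big),\tag{4}$$

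where $C'\ge1$ does not depend on $C_0$.

Choose $C_0\ge20$ with $C_0^2\ge8C'$, and set $k=\lceil8C'(r\log B+cn/\alpha^2)\rceil$. If $k>n/32$, then $mn\le32km$, and the theorem follows from Lemma 3.1 and $\|\Theta\|_F^2\le10^4mn$.

Otherwise the right side of Eq. (4) is at most $k\alpha^2/4$. So $\sigma_k(G)<\alpha$ implies $\sigma_k(G)\le\alpha/2$. This implication holds for every $xW$ with $0\le x\le1$. Since $G$ is continuous in $x$ and vanishes at $x=0$, we have $\sigma_k(G)\le\alpha/2$ and Eq. (4) at $x=1$. A column with $\|g_i\|>\beta/2$ has $\|\theta_i\|\ge\sqrt n$, so $k'n\le\|\Theta\|_F^2$. Lemma 3.1 completes the proof. □

## 4. LOWER BOUNDS

In this section $m\le d/2$ and $3\le n\le d/16$. Put $h=\lfloor d/(16n)\rfloor$, so that $d/32\le hn\le d/16$.

### 4.1 Distribution of the Optimal Solution

A *family* is a set of $q\le d/8$ tasks with weights $w_i=a_iu$. The $a_i>0$ are fixed, and $u\sim\mathcal N(0,I/d)$ is independent of the designs and the noise. The other tasks form the *background*. Their data are independent of $u$ and of the family's designs and noise, and we condition on these data.

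Fix $\alpha,\beta$. Let $\mathcal E$ be the column space of $G$, including the background columns. For tasks of the family, define

$$\Delta_i=\hat w_i-a_iu,\qquad e_i=\|\Delta_i\|/a_i,\qquad\rho=\operatorname{dist}(u,\mathcal E).$$

The data may determine $u$ almost exactly. The next lemma shows that $\mathcal E$ can nevertheless be close to $u$ only if many tasks are already well estimated. Its proof is a Kac–Rice computation [4]. A related change of variables was used for the Lasso in [21].

**LEMMA 4.1.** *The $\Delta_i$ are almost surely unique. With probability at least $1-2e^{-d/16}$, both of the following hold.*

*(a) For every set $O$ of at most $2h$ tasks of the family,*

$$\rho^{-2}\le C\Big(1+\max_{i\notin O}e_i^{-2}+\frac nd\sum_{i\notin O}e_i^{-2}\Big),$$

*where $i$ ranges over the family and an empty maximum is zero.*

*(b) If $H=\{i:\|\Delta_i\|^2\ge n\}$ has at least $h$ elements, then $\sum_{i\in H}\|X_i^T\Delta_i\|^2\ge|H|\,n/C$.*

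PROOF. *Change of variables.* Minimize Eq. (1) over the background columns and over the split into $L$ and $S$. What remains is the loss of the family plus a finite, convex, coercive function $f$ on $\mathbb R^{d\times q}$. In this proof, matrices have one column per task of the family.

The map $Z\mapsto(\widehat W,G)=(\operatorname{prox}_fZ,\ Z-\operatorname{prox}_fZ)$ is a Lipschitz bijection onto the graph of $\partial f$ [13]. The derivative $P$ of $\operatorname{prox}_f$ exists almost everywhere, is symmetric, and satisfies $0\preceq P\preceq I$. The optimality conditions are

$$X_i\theta_i=g_i,\qquad\delta_i=\theta_i+X_i^T\Delta_i.\tag{5}$$

Choose an orthonormal basis $Q(\theta)\in\mathbb R^{n\times(n-1)}$ of $\theta^\perp$ that is smooth in $\theta$ outside a closed ray from the origin. Almost surely no $\theta_i$ lies on this ray. Indeed, the law of $\theta_i$ is rotation invariant, and $\theta_i=0$ forces $\hat w_i=0$ and $y_i=0$ by Lemma 2.1. The first equation in Eq. (5) is then equivalent to

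$$X_i=g_i\theta_i^T/\|\theta_i\|^2+\Xi_iQ(\theta_i)^T,\qquad\Xi_i\in\mathbb R^{d\times(n-1)}.$$

For fixed $u$, this defines a locally Lipschitz map $(Z,\Theta,\Xi)\mapsto(X,\delta)$ between spaces of equal dimension. The preimages of a point correspond to the minimizers for those data. Its differential, marked by dots, satisfies

$$\dot X_i\theta_i=\dot g_i-X_i\dot\theta_i,\qquad\dot\delta_i-\dot X_i^T\Delta_i=\dot\theta_i+X_i^T\dot{\hat w}_i,\qquad\dot X_iQ=\dot\Xi_i-X_i\dot Q .$$

Let $X$ be block diagonal with blocks $X_i$. The Jacobian is thus $J\prod_i\|\theta_i\|^{-d}$, where

$$J=\det\begin{bmatrix}I-P&-X\\X^TP&I\end{bmatrix}=\det\big(I-P+P^{1/2}XX^TP^{1/2}\big)\ge0.\tag{6}$$

By the area formula [10], almost every $(X,\delta)$ has countably many preimages. The set of minimizers is convex, so it is a single point.

The area formula now gives the joint density of $(u,Z,\Theta,\Xi)$. Given $(Z,\Theta)$, the density of $(u,\Xi)$ is proportional to

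$$e^{-d\|u\|^2/2}\,J\,\prod_i\exp\Big(-\frac n2\|\Xi_i\|_F^2-\frac12\|\Xi_i^T\Delta_i\|^2-\frac{(\|\theta_i\|^2+\langle g_i,\Delta_i\rangle)^2}{2\|\theta_i\|^2}\Big).\tag{7}$$

Here $J$ does not depend on $u$. Without the factor $J$, and given $u$, the columns of $\Xi_i$ would be independent centered Gaussians with covariance

$$\Sigma_i=\frac1n\Big(I-\frac{\Delta_i\Delta_i^T}{n+\|\Delta_i\|^2}\Big).$$

*Part (a).* The background residuals are determined by $\widehat W$, because the loss is strictly convex in the fitted values. So $\mathcal E$ is a function of $Z$. Condition also on the projection of $u$ on $\mathcal E$, and let $z\in\mathcal E^\perp$ be the remaining part of $u$. The last term of the exponent in Eq. (7) is now constant.

Since $\hat w_i\in\mathcal E$, we have

$$n+\|\Delta_i\|^2=a_i^2(\nu_i^2+\rho^2),$$

where $\rho=\|z\|$ and the $\nu_i>0$ are fixed by the conditioning. Integrating out $\Xi$ produces the factor $\prod_i(\nu_i^2+\rho^2)^{-(n-1)/2}$ times the Gaussian mean $\bar J$ of $J$.

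For a fixed matrix $M$ and independent random vectors $v_k$, the identity

$$\mathbb E\det\Big(M+\sum_kv_kv_k^T\Big)=\prod_k(1+\partial_{x_k})\det\Big(M+\sum_kx_k\,\mathbb Ev_kv_k^T\Big)\Big|_{x=0}$$

holds [12, Section 4]. Apply it to Eq. (6), using $X_iX_i^T=g_ig_i^T/\|\theta_i\|^2+\Xi_i\Xi_i^T$. Each $\Delta_i$ enters the resulting determinant through a single rank-one term, and a determinant is affine in such a term. Hence $\bar J\prod_i(n+\|\Delta_i\|^2)$ is a nonnegative polynomial in $z$ of degree at most $2q$.

Averaging over spheres, we find that $\rho$ has density proportional to

$$\psi(\rho)\,\rho^{d'-1}e^{-d\rho^2/2}\prod_i(\nu_i^2+\rho^2)^{-(n+1)/2}.\tag{8}$$

Here $d'=\dim\mathcal E^\perp\ge d/2$, and $\psi\ge0$ is a polynomial of degree at most $d/4$.

Let $O^*$ index the $\min(q,2h)$ smallest $\nu_i$. Put

$$N=d'-|O^*|(n+1)\ge d/4,\qquad T^{-2}=1+\frac nd\sum_{i\notin O^*}\nu_i^{-2}.$$

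Eq. (8) is proportional to $\psi(\rho)\rho^{N-1}\omega(\rho)$, where

$$\omega(\rho)=\prod_{i\in O^*}\Big(\frac{\rho^2}{\nu_i^2+\rho^2}\Big)^{\frac{n+1}2}\cdot e^{-d\rho^2/2}\prod_{i\notin O^*}\Big(1+\frac{\rho^2}{\nu_i^2}\Big)^{-\frac{n+1}2}.$$

The first product is nondecreasing, and the rest lies in $[e^{-d},1]$ for $\rho\le T$. By Lemma 1 in the Appendix, $\rho\ge T/C$ except with probability $e^{-d}$.

Replacing $O^*$ by any admissible $O$ can only increase $T^{-2}$. Note also that $e_i^2\le\nu_i^2+\rho^2$. If $\nu_i\le\rho$ for some $i\notin O$, then $\rho^{-2}\le2e_i^{-2}$. Otherwise $\nu_i^{-2}\le2e_i^{-2}$ for all $i\notin O$. Both cases give (a).

*Part (b).* Condition on $(u,Z,\Theta)$, which fixes $H$. Condition also on all of $\Xi$ except the rows $\Delta_i^T\Xi_i$ with $i\in H$. Without $J$, these would be $N=|H|(n-1)$ independent centered Gaussians with variances in $[\frac12,1]$. Divide them by their standard deviations to get $\xi\in\mathbb R^N$.

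The first matrix in Eq. (6) depends on $\xi$ through a linear term of rank at most $2|H|$. So $J$ has degree at most $2|H|\le N$ in $\xi$. Lemma 1, with $\omega(t)=e^{-t^2/2}$ and $T=\sqrt N$, gives $\|\xi\|^2\ge N/C$ except with probability $e^{-4N}\le e^{-d/16}$. Since $\|X_i^T\Delta_i\|\ge\|\Xi_i^T\Delta_i\|$, this proves (b). □

Next we show that a well estimated task is also well estimated by the low-rank part alone.

**LEMMA 4.2.** *With probability at least $1-qe^{-d/20}$, every minimizer satisfies $\|u-l_i/a_i\|\le5e_i$ for all tasks of the family.*

PROOF. Let $\varphi(w)$ be the minimum of Eq. (1) when the loss of task $i$ is omitted and $l_i+s_i=w$ is imposed. This function is convex, $\beta$-Lipschitz and independent of $X_i$. Let $g^*$ be its subgradient of least norm at $a_iu$.

The range of $X_i$ is a uniformly random subspace of dimension at most $d/16$. So the projection of $g^*$ on it has norm at most $\beta/2$, except with probability $e^{-d/20}$ [8].

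By optimality, $g_i\in\partial\varphi(\hat w_i)$. Deleting $s_i$ shows that $\varphi(l_i)\le\varphi(\hat w_i)-\langle g_i,s_i\rangle$, so $g_i\in\partial\varphi(l_i)$ as well. Since $a_iu-l_i=s_i-\Delta_i$, monotonicity gives $\langle g^*-g_i,s_i-\Delta_i\rangle\ge0$. As $s_i$ lies in the range of $X_i$,

$$\tfrac\beta2\|s_i\|\le\langle g_i-g^*,s_i\rangle\le2\beta\|\Delta_i\|.$$

Thus $\|s_i\|\le4\|\Delta_i\|$, which proves the lemma. □

### 4.2 Tasks of Decreasing Size

Let the family consist of $p\ge4$ groups of $h$ tasks, with $a_i=\lambda_j$ in group $j$. Set

$$\lambda_p=20pA^p\sqrt n,\qquad\lambda_j=\gamma_j\lambda_{j+1}\quad(1\le j<p).$$

The *gaps* $\gamma_j$ are at least 2, and the absolute constant $A$ is fixed below.

For $0\le j\le p$, *problem $j$* is RMTL on the background and groups $1,\dots,j$. Let $\Phi_j(b)$ be its optimal value when $\|L\|_*$ is replaced by $\|[L,\ bu]\|_*$. This function is convex and even in $b$. For $j<p$, define

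$$b_j=4\sqrt h\,\lambda_{j+1},\qquad M_j=\Phi_j(b_j)-\Phi_j(0),\qquad\mu_j=\frac{M_j}{\alpha b_j}.$$

Thus $\mu_j$ measures the cost of a new task along $u$ at the scale of the next group. Let $\rho_j$ be the value of $\rho$ in problem $j$. Then

$$\rho_j\le\mu_j\le\|u\|.\tag{9}$$

The right inequality is the triangle inequality. For the left one, let $z$ be the part of $u$ orthogonal to $\mathcal E$. The matrix $[G,\ \alpha z/\|z\|]$ has operator norm $\alpha$. So the modified penalty is at least $\langle G,L+S\rangle+\alpha b\rho_j$, and the loss plus $\langle G,L+S\rangle$ has minimum $\Phi_j(0)$.

**LEMMA 4.3.** *Let $d\ge C$. Fix the gaps and $\alpha,\beta\ge\sqrt d/20$. With probability at least $1-e^{-d/C}$, we have $\|u\|\le2$ and $\mu_0\ge1/A$, and the following holds for each $1\le k\le p$. Suppose that*

$$\gamma_j\mu_j\ge64\,\mu_{j-1}\qquad\text{for all }1\le j<k.\tag{10}$$

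*(a) If $k<p$, then $\mu_k\ge A^{-k-1}$ and $1/\gamma_k\le\mu_{k-1}/\mu_k\le A\sqrt p$.*

*(b) If $k=p$, then in problem $p$ the family has $\sum_i\|X_i^T\Delta_i\|^2\ge pd/C$.*

PROOF. Assume the conclusions of Lemmas 4.1 and 4.2 for problems $0,\dots,p$. Assume also that $\|u\|\le2$ and that the family's noise has squared norm at most $2phn$. Together these events have the stated probability. Lemma 4.1(a) for problem 0 gives $\mu_0\ge1/A$ when $A$ is large.

We use induction on $k$, so that $\mu_j\ge A^{-j-1}$ for $j<k$. By the choice of $\lambda_p$, this implies $M_j\ge16phn$ for $j<k$.

*Adding tasks.* Let $j<k$. The vector $a$ of amplitudes in groups $j+1,\dots,k$ has norm at most $b_j/3$. Put the true columns of those groups into $L$, and note that $\|[L,ua^T]\|_*=\|[L,\|a\|u]\|_*$. By convexity,

$$\Phi_k(0)\le\Phi_j(b_j/3)+phn\le\Phi_j(0)+M_j/2.\tag{11}$$

For $k<p$, the same argument gives $\Phi_k(b_k)\le\Phi_{k-1}(0.6\,b_{k-1})+phn$. Since $\Phi_k(0)\ge\Phi_{k-1}(0)$, we get $M_k\le M_{k-1}$. Equivalently, $\mu_k\le\gamma_k\mu_{k-1}$.

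*Removing tasks.* Take a minimizer of problem $k$, with $D$ and $\kappa_i$ as in Lemma 2.1. We use the standard factorization bound (cf. [3])

$$\alpha\|DG'\|_*\le\tfrac{\alpha^2}2\operatorname{tr}D+\tfrac12\operatorname{tr}(G'^TDG'),$$

which holds for every $G'$ and is an equality at $G'=G$. Deleting the groups after $j$ therefore lowers the objective by at least half the sum of their $\kappa_i$. By Eq. (11),

$$\sum_{i\text{ in groups }j+1,\dots,k}\kappa_i\le M_j.\tag{12}$$

After deleting these groups, append the column $b_ju$. For any task $i$ of the family in problem $k$, this column is within distance $5b_je_i$ of $D(b_jg_i/a_i)$, by Lemma 4.2. Hence

$$\Phi_j(b_j)\le\Phi_k(0)+\frac{b_j^2\kappa_i}{2a_i^2}+5\alpha b_je_i .$$

With Eq. (11), this shows that

$$e_i<\mu_j/20\quad\Longrightarrow\quad\kappa_i>\frac{a_i^2M_j}{2b_j^2}.\tag{13}$$

*Counting.* Let $1\le j'\le j<k$. Eq. (10) says that $M_j/b_j^2$ grows by a factor of at least 64 at each step. By Eq. (13) and Eq. (12) at index $j'-1$, the number of tasks in group $j'$ with $e_i<\mu_j/20$ is at most

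$$32h\,\frac{M_{j'-1}/b_{j'-1}^2}{M_j/b_j^2}\le h\,2^{-(j-j'+1)}.$$

So at most $h$ tasks in groups $1,\dots,j$ have $e_i<\mu_j/20$.

Let $O$ consist of group $k$ and the earlier tasks with $e_i<\mu_{k-1}/20$. Then $|O|\le2h$. Assign each other task of the family to the first index $j$, not below its group number, at which $e_i\ge\mu_j/20$. Each $j<k$ receives at most $h$ tasks from group $j$. It receives at most $h$ from earlier groups, since those tasks failed at $j-1$.

Now apply Lemma 4.1(a) to problem $k$, using $\mu_j\le2$:

$$\rho_k^{-2}\le C''\min\Big\{k\mu_{k-1}^{-2},\ \sum_{j=0}^{k-1}\mu_j^{-2}\Big\}.$$

The constant $C''$ does not depend on $A$. Taking $A^2\ge1+C''$ and using Eq. (9) proves (a).

If $k=p$, every task outside $O$ has $\|\Delta_i\|\ge\lambda_p\mu_{p-1}/20\ge\sqrt n$. There are at least $(p-2)h$ such tasks, so Lemma 4.1(b) proves (b). □

### 4.3 Limits on the Performance of RMTL

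We use $r$ disjoint families with independent directions, and give all remaining tasks zero weights. Each family treats all other tasks as its background.

**THEOREM 4.1.** *Let $m\le d/2$, $n\le d/16$ and $B\le e^d$. Put*

$$\Lambda=\min\Big\{mn,\ \frac{rd\log B}{\log\log B}\Big\},$$

*and suppose that $\Lambda\ge Crd$. There is a fixed $W\in\mathcal W(r,0,B)$ such that, for $F=\mathcal X(W)$, with probability at least $1-e^{-d/C}$ over the designs and the noise,*

$$\inf_{\alpha,\beta>0}\|\widehat F-F\|_F^2\ge\Lambda/C .$$

When $\Lambda<Crd$, the minimax risk in Proposition 2.1 is already of order $\Lambda$.

PROOF. Let $p=\lfloor\epsilon\Lambda/(rd)\rfloor$ for a small absolute constant $\epsilon$. The hypothesis ensures that $p\ge4$ and that $n$ and $d$ are large. The families use $rph\le m/16$ tasks.

Set every gap to $\gamma^*=64A\sqrt p$. When the directions have norm at most 2, all columns have norm at most $p^{Cp}\sqrt n\le B\sqrt n$. For fixed $\alpha,\beta\ge\sqrt d/20$, Lemma 4.3(a) gives Eq. (10) by induction on $k$. Summing Lemma 4.3(b) over the families yields

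$$\|\widehat F-F\|_F\ge\Upsilon:=\sqrt{rpd/C},\tag{14}$$

except with probability $re^{-d/C}$.

It remains to treat all tunings at once. Call the data *regular* if Lemma 2.2(a) holds, all directions have norm at most 2, and $\frac12\sqrt{mn}\le\|\delta\|_F\le2\sqrt{mn}$. This has probability at least $1-e^{-d/C}$, and it implies $\|Y\|_F\le R:=d^3p^{Cp}$. For regular data we have three facts.

- If $\min(\alpha,\beta)<\sqrt d/20$, then $\|\theta_i\|\le\sqrt n/4$ for all $i$. So $\|\widehat F-F\|_F=\|\delta-\Theta\|_F\ge\sqrt{mn}/4$.
- A parameter above $dR$ can be lowered to $dR$ without changing $\Pi(Y)$, because $\|G\|_F\le dR$.
- Suppose that $\mathcal K\subseteq\mathcal K'\subseteq(1+x)\mathcal K$, and let $\Theta,\Theta'$ be the projections of $Y$. Then $\langle Y-\Theta',\Theta-\Theta'\rangle\le0$ and $\langle Y-\Theta,\Theta'-(1+x)\Theta\rangle\le0$. Adding these gives $\|\Theta-\Theta'\|_F^2\le x\|Y\|_F^2$.

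It therefore suffices to consider a geometric grid in $[\sqrt d/20,dR]^2$ with ratio $1+R^{-2}$, since rounding down to it moves $\widehat F$ by at most 1. The grid has at most $R^6\le d^{18}e^{C\epsilon d}$ points. For small $\epsilon$, a union bound gives Eq. (14) on the whole grid. By Fubini's theorem, the directions can be fixed. □

For example, take $r=1$, $B=n^n$, $n\le d/\log d$ and $mn\ge Cd$ in Theorem 4.1. All tasks are proportional, yet every tuning has error $\Omega(mn)$. Up to a constant, this is no better than reporting the responses unchanged.

We now remove the factor $\log\log B$ by fitting the gaps to the designs and the tuning.

**THEOREM 4.2.** *Let $m\le d/2$, $C\log m\le n\le d/16$ and $\min\{r\log^2B,\ n^2\}\le d/\log d$. With probability at least $1-e^{-n/C}$ over the designs,*

$$\inf_{\alpha,\beta>0}\ \sup_{W\in\mathcal W(r,c,B)}\mathcal R_{\alpha,\beta}(\mathcal X(W))\ \asymp\ \min\{mn,\ rd\log B+cn\},$$

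*with absolute implied constants.*

PROOF. The upper bound is Theorem 3.1. For the lower bound, put $p=\lfloor\epsilon\min\{mn/(rd),\log B\}\rfloor$. Proposition 2.1 supplies the term $cn$, and it settles the case $p<4$. So let $p\ge4$. We must exhibit a risk of order $rpd$. The hypothesis gives $rp^2\log d\le\epsilon^2d$.

*A uniform event.* Let the gaps of all families range over the cube $[2,\gamma^*]^{r(p-1)}$. Keep $R$ and the tuning grid from the previous proof, and note that $R\le d^{Cp}$. Tunings with $\min(\alpha,\beta)<\sqrt d/20$ have risk $\Omega(mn)$, as before.

The gradient of $\Phi_j(b)$ with respect to $Y$ is a residual, of norm at most $\|Y\|_F$. Also $\Phi_j$ is $\alpha\|u\|$-Lipschitz in $b$. Hence, for regular data and grid tunings, every $\mu_j$ of every family is a $d^{Cp}$-Lipschitz function on the cube.

Put $\tilde\mu_j=\max(\mu_j,A^{-p})$. Take a grid of mesh $d^{-Cp}$ on the cube, so fine that rounding up to it changes each $\tilde\mu_j$ by a factor of at most $\sqrt2$. There are at most $d^{Crp^2}\le e^{C\epsilon^2d}$ pairs of a grid tuning and a grid gap vector. For small $\epsilon$, with probability at least $1-e^{-d/C}$, the data are regular and every pair has two properties:

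- The conclusions of Lemma 4.3 hold for every family.
- The error $\|\widehat F-F\|_F$ is within $\Upsilon/4$ of its mean over $\delta$. This uses the fact that the error is 1-Lipschitz in $\delta$.

*Choice of the gaps.* Fix such data and a grid tuning. Consider the map that replaces each gap $\gamma_j$ of each family by the point of $[2,\gamma^*]$ nearest to $128\,\tilde\mu_{j-1}/\tilde\mu_j$. It maps the cube continuously into itself, so it has a fixed point by Brouwer's theorem. After rounding this point up to the grid, every family satisfies

$$\min\Big\{\gamma^*,\ 64\frac{\tilde\mu_{j-1}}{\tilde\mu_j}\Big\}\le\gamma_j\le\max\Big\{4,\ 512\frac{\tilde\mu_{j-1}}{\tilde\mu_j}\Big\}.\tag{15}$$

Suppose that Eq. (10) holds for some $k<p$, as it does trivially for $k=1$. Lemma 4.3 gives $\tilde\mu_j=\mu_j$ for $j\le k$, and $64\mu_{k-1}/\mu_k\le\gamma^*$. The left side of Eq. (15) then extends Eq. (10) to $k+1$. By induction Eq. (10) holds for $k=p$, and Eq. (14) follows.

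If $\gamma_j\le4$, Lemma 4.3(a) gives $\mu_{j-1}/\mu_j\ge1/4$. So $\gamma_j\le512\,\mu_{j-1}/\mu_j$ in all cases, and the product telescopes:

$$\prod_{j<p}\gamma_j\le512^p\,\frac{\mu_0}{\mu_{p-1}}\le2(512A)^p .$$

All columns of the resulting $W$ have norm at most $C^p\sqrt n\le B\sqrt n$. Thus $W\in\mathcal W(r,0,B)$.

*Passing to the risk.* By the second property, the mean of $\|\widehat F-F\|_F$ for this $W$ and this grid tuning is at least $3\Upsilon/4$. With fresh noise, the error is at least $\Upsilon/2$ and the data are regular with probability at least $1/2$. Every tuning that rounds to this grid point therefore has risk at least $\frac12(\Upsilon/2-1)^2\ge rpd/C$. □

## 5. CONCLUSION

For Gaussian designs with few tasks and few samples per task, we have determined the worst-case risk of RMTL up to constants under the hypotheses of Theorem 4.2. Each outlier costs order $n$, as it must for any method. The shared subspace costs order $rd\log B$, where $rd$ is possible. In this regime, a size-free remainder of the kind sought in [7] is unattainable beyond the trivial bound.

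Three questions remain open here. Our lower bounds do not cover $m>d/2$. For tuning that depends on the responses, they leave a factor $\log\log B$. We also do not know whether every convex penalty chosen without seeing the designs pays the same logarithm.

## APPENDIX

### Proof of Lemma 2.2

Part (a) is the Gaussian singular value bound with deviation $0.09\sqrt d$.

For (b), fix $V$ and $I$. The quantity $(\sum_{i\in I}\|X_i^TV\|_2^2)^{1/2}$ has mean at most $2\sqrt{|I|}$. It exceeds this bound by $x/\sqrt n$ with probability at most $e^{-x^2/2}$. Take $x^2=4kd+2n|I|$. Apply a union bound over $k$, over $I$, and over a $\frac12$-net of the operator norm ball of size $5^{kd}$. The quantity is a seminorm in $V$, so its supremum is at most twice its maximum on the net.

For (c), take a $\frac1{40}$-net of the orthonormal $d\times k$ matrices, of size at most $81^{kd}$. At a net point $V'$, each $X_i^TV'$ has singular values in $[\frac12,\frac32]$ except with probability $2e^{-n/32}$. So $j$ or more tasks fail with probability at most $(2me^{-n/32})^j\le e^{-nj/64}$. The choice $j=\lceil320kd/n\rceil$ permits a union bound.

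For general $V$ with nearest net point $V'$, let $I$ be the set of tasks with $\|X_i^T(V-V')\|_2>\frac14$. Part (b) gives $|I|/16\le0.03(|I|+kd/n)$, so $|I|\le kd/n$.

For (d), condition on $\delta$. Then $\mathcal X^*(\delta)$ is a standard Gaussian matrix whose columns are scaled by $\|\delta_i\|/\sqrt n$. Except with joint probability $3e^{-n}$, these scales are at most 3, the standard matrix has operator norm at most $\sqrt m+3\sqrt d$, and its columns have norm at most $3\sqrt d$. Markov's inequality over the designs completes the proof. □

### Proof of Proposition 2.1

For the lower bound, form $r$ disjoint blocks of $h'=\min\{h,\lfloor m/r\rfloor\}$ tasks, with $h$ as in Section 4. Give each block one shared weight vector. The stacked design of a block has $h'n\le d/16$ columns. With the stated probability, its singular values are at least $\frac12\sqrt{d/n}$ for every block.

Every mean vector in $\{\pm1\}^{h'n}$ is then produced by a weight vector of norm at most $\sqrt n$. So the class contains a cube of dimension $rh'n\ge\min\{mn,rd\}/C$. The outliers give a cube of dimension $cn$. Under the uniform prior on a cube, each coordinate has Bayes risk at least $1/C$.

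For the upper bound, let $\widetilde F$ be a point nearest to $Y$ in the closure of the class. Then $\|\widetilde F-F\|_F^2\le2\langle\delta,\widetilde F-F\rangle$. The risk is thus at most $4mn$, which suffices if $r>n/32$.

Otherwise, consider the difference of two members of the class. Outside $2c$ columns, its $i$-th column lies in the range of $X_i^TV$ for one orthonormal $V\in\mathbb R^{d\times2r}$. By Lemma 2.2(c), the projection of $\delta$ on the space of such matrices has squared norm at most

$$16\|V^T\mathcal X^*(\delta)\|_F^2+(2c+Crd/n)\|\delta\|_{\infty,2}^2 .$$

On the event in Lemma 2.2(d), with $\alpha=20\sqrt{m+d}$, this is at most $C(rd+cn)$, uniformly in $V$. The complementary event contributes at most $Cm$ to the risk. □

**LEMMA 1.** *Let $t>0$ have density proportional to $\psi(t)t^{N-1}\omega(t)$, where $\psi\ge0$ is a polynomial of degree at most $N$ and $N\ge1$. Suppose that $0<\omega(t)\le e^{4N}\omega(t')$ whenever $0<t\le t'\le T$. Then $\Pr(t\le\eta T)\le e^{-4N}$ for $\eta=e^{-8}/64$.*

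PROOF. Let $\bar\psi$ be the average of $\psi$ on $[T/2,T]$. Then $\psi\le2\bar\psi$ on a subset $E$ of measure at least $T/4$. The Remez inequality [14] states that $\max_{[0,T]}|\psi|\le(4T/|E|)^N\sup_E|\psi|$, which is at most $2\cdot16^N\bar\psi$. The mass of $[0,\eta T]$ is therefore at most $2\cdot16^Ne^{4N}(2\eta)^N\le e^{-4N}$ times the mass of $[T/2,T]$. □
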